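# Decoder Ties of Codes with Minimum Distance at Least $2\sqrt n$ Determine the Reliability Function of the Binary Symmetric Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang, Chen, Alajaji and Han bounded the probability of maximum-likelihood decoder ties on the memoryless binary symmetric channel (BSC) from above. We prove a bound in the opposite direction. Every binary code of blocklength $n$ and minimum distance $d\ge2\sqrt n$ splits into $e^{o(n)}$ subcodes in which each codeword has error probability at most $e^{o(n)}$ times its probability of producing a tie in the original code. Hence, at every positive rate below capacity, the reliability function of the BSC equals the supremum of the tie exponents of such codes. We also find all codes with $d\ge8$, linear or not, that have no ties: they are the products of repetition codes of odd lengths. The Golay code shows that $8$ cannot be lowered.

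**Index Terms.** Binary symmetric channel, block codes, decoder ties, error exponent, channel reliability function, perfect codes.

## I. Introduction

Poor and Verdú [2] gave a lower bound on the error probability of multihypothesis testing, and Chen and Alajaji [3] generalized it by tilting the posterior distribution. As the tilt grows, the bound tends to the probability that the true hypothesis is strictly less likely than some other one [4]. For a code $\mathcal C_n$ with equiprobable codewords on the BSC with crossover probability $0<p<1/2$, let $b_n$ denote this limit and $a_n$ the minimum probability of error. Chang, Chen, Alajaji and Han [1] proved that

$$b_n\le a_n\le\Big(1+\frac{1-p}{p}\,n\Big)b_n. \tag{1}$$

An extension to nonuniform inputs appears in [5]. The gap between $a_n$ and $b_n$ is caused by decoder ties, so (1) says that ties are never much more frequent than other errors.

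This paper asks how rare ties can be. Perfect codes have none, and two codewords at odd distance never tie with each other. One might therefore hope to design large codes whose ties are exponentially rarer than the errors of the best code of the same rate. We show that this is impossible when the minimum distance satisfies $d\ge2\sqrt n$. Let $\tau_n$ be the probability that the channel output has more than one nearest codeword. We prove that, for every positive rate $R$ below capacity, the reliability function is

$$E(R)=\sup\ \limsup_{n\to\infty}-\frac1n\ln\tau_n, \tag{2}$$

where the supremum is over code sequences of rate at least $R$ with $d\ge2\sqrt n$. This follows from a finite-blocklength inequality for each codeword of each such code. We also settle the case of equality $a_n=b_n$ in (1) for all codes with $d\ge8$.

Evaluating $E(R)$ at low rates is a classical problem; see [6]–[8]. Formula (2) does not evaluate it, but shows that the problem can be posed entirely in terms of the ties that $b_n$ discards. The question of which binary codes have no ties was posed as a special-prize problem in [9]. It contains the existence problem for binary perfect codes, whose solution [10], [11] we use. The monotone structure of decoding regions, on which our proofs rest, has been exploited in [12], [13]. We know of no earlier lower bound on the tie probability of general codes.

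Section II states the results. Sections III and IV prove the two theorems, and Section V concludes. One counting argument is deferred to the Appendix.

We write $[n]=\{1,\dots,n\}$ and $q=1-p$. Binary words are identified with subsets of $[n]$ and $+$ is symmetric difference, so $|x+y|$ is the Hamming distance. We abbreviate $y+\{i\}$ to $y+i$.

## II. Analysis of the Tie Probability $\tau_n$ of a Binary Code $\mathcal C_n$

Let $\mathcal C_n\subseteq\{0,1\}^n$ consist of $M$ distinct, equiprobable codewords. A word is a *tie* if it has two or more nearest codewords. Given that $x\in\mathcal C_n$ is sent, let $\tau(x)$ be the probability that the output is a tie, and let $\epsilon(x)$ be the probability that $x$ is not its unique nearest codeword. As in [1], let $\delta_n$ be the probability that the output is a tie and the transmitted codeword is among its nearest codewords.

The averages of $\tau(x)$ and $\epsilon(x)$ over the code are $\tau_n$ and $b_n+\delta_n$. At a tie, the decoder selects only one of at least two equally likely codewords. Therefore

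$$b_n+\tfrac12\delta_n\le a_n\le b_n+\delta_n,\qquad \delta_n\le\tau_n\le b_n+\delta_n\le2a_n. \tag{3}$$

Our main result reverses the inequality $\tau_n\le 2a_n$ after a passage to subcodes.

**Theorem 1.** *There is a constant $K$, depending only on $p$, with the following property. Every code $\mathcal C_n$ with $M\ge2$ and minimum distance $d\ge2\sqrt n$ can be partitioned into at most $2(2n+1)^{n/d}$ subcodes so that, for each subcode $\mathcal C'$ and each $x\in\mathcal C'$,*

$$\Pr\big[\,|Y+x'|\le|Y+x|\text{ for some }x'\in\mathcal C'\setminus\{x\}\ \big|\ x\text{ is sent}\,\big]\le n^{Kn/\sqrt d}\,\tau(x). \tag{4}$$

*Here $Y$ is the channel output, and $\tau(x)$ refers to the whole code $\mathcal C_n$.*

Both the number of subcodes and the factor in (4) are at most $\exp(O(n^{3/4}\ln n))$.

Say that a code sequence has rate at least $R$ if $\liminf\frac1n\ln M\ge R$. Let $E(R)$ be the supremum of $\limsup-\frac1n\ln a_n$ over such sequences. For positive $R$ below capacity, $0<E(R)<\infty$ [6].

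**Corollary 1.** *Let $R$ be positive and below capacity. Consider code sequences of rate at least $R$ with $d\ge2\sqrt n$ for all large $n$.*

*i) Formula (2) holds, with the supremum taken over these sequences.*

*ii) If such a sequence satisfies $-\frac1n\ln a_n\to E(R)$, then the same limit holds with $a_n$ replaced by $\tau_n$, $\delta_n$ or $a_n-b_n$.*

Some distance assumption is needed in (2), since the whole space $\{0,1\}^n$ has no ties. The passage to subcodes in Theorem 1 is needed as well.

**Example 1.** Take a code with linear minimum distance and exponentially small error probability. Form its product with a repetition code of odd length $\ell\approx3\sqrt n$. The new factor never ties, so the tie probability is unchanged. The error probability is now at least $p^\ell$, which has exponent zero. □

By (3), $a_n=b_n$ holds exactly when the code has no ties. Call $\mathcal C_n$ a *product of odd repetition codes* if

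$$\mathcal C_n=\Big\{c+\bigcup_{j\in J}D_j:\ J\subseteq[\mu]\Big\}$$

for some word $c$ and pairwise disjoint sets $D_1,\dots,D_\mu$ of odd sizes, with $\mu\ge0$. These sets need not cover $[n]$.

**Theorem 2.** *A code with minimum distance $d\ge8$ satisfies $a_n=b_n$ if and only if it is a product of odd repetition codes. The same holds for $d\ge4$, provided that no $23$-dimensional subcube meets the code in a perfect $3$-error-correcting code of that subcube.*

The Golay code shows that $8$ cannot be replaced by $7$. The Hamming code of length $7$ shows that $4$ cannot be replaced by $3$.

*Overview of the Proofs.* When $d\ge2\sqrt n$, we first show that away from ties the decoder behaves locally like that of a product of odd repetition codes. We call the supports of the local factors *walls*. Two intersecting walls can come close to each other only near a tie. Together with Harris's inequality, this shows that all but $n/d$ walls of a codeword $x$ have total probability at most about $\sqrt{\tau(x)}$.

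The subcodes are obtained by fixing the parity and one coordinate in each exceptional wall. Apart from outputs near ties, an error in a subcode then essentially requires crossing two disjoint nonexceptional walls. This has probability at most about $\tau(x)$. The main difficulty is that a third codeword may be far ahead of $x$ and hide the ties we are looking for. Proposition 5 handles this.

For Theorem 2, we use induction on subcubes and a congruence modulo one plus the covering radius. They show that a minimal counterexample is either perfect or a union of two extended perfect codes.

## III. The Proof of Theorem 1

Sections III-A and III-B are deterministic. Section III-C bounds the probabilities of intersecting walls, Section III-D constructs the subcodes, and Section III-E proves Corollary 1. Table I lists the main symbols.

**Table I. Main symbols used in the proofs.**

| Symbol | Description |
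|---|---|
| $f(y)$ | distance from $y$ to the code |
| $\phi(y)$, $Z(y)$ | nearest codeword to a non-tie $y$, and $y+\phi(y)$ |
| $m(X,U)$ | margin of $X$ at the error pattern $U$; see (5) |
| $\mathcal W(y)$, $\mathcal W_x$ | walls at the word $y$, and walls of the codeword $x$ |
| $\mathcal E(\mathcal F)$ | patterns at which some member of $\mathcal F$ has margin at most $1$ |
| $G_D$, $g_D$ | the set in (8), and its probability |

### A. Walls of the Decoding Regions

For $X,U\subseteq[n]$, define the *margin*

$$m(X,U)=|X\setminus U|-|X\cap U|. \tag{5}$$

The word $c+U$ is at distance $|U|$ from $c$ and at distance $|U|+m(X,U)$ from $c+X$. Adding an element to $U$ lowers the margin by $2$ if the element lies in $X$, and leaves it unchanged otherwise. Margins add over disjoint sets $X$.

**Definition 1.** Let $y$ be a non-tie. A *wall at $y$* is a set $D$ with $\phi(y)+D\in\mathcal C_n$ and $m(D,Z(y))=1$. It has odd size $2t_D+1$, and its *block* $D\setminus Z(y)$ has size $t_D+1$. Let $\mathcal W(y)$ be the family of walls at $y$, and let $\mathcal W_x$ be the union of the families $\mathcal W(y)$ with $\phi(y)=x$. A word is *$j$-clear* if no tie lies within distance $j$ of it.

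**Proposition 1.** *In any code, let $y$ be a non-tie, $c=\phi(y)$ and $Z=Z(y)$.*

*i) If $e\in Z$, then $y+e$ is a non-tie, $\phi(y+e)=c$ and $\mathcal W(y+e)=\{D\in\mathcal W(y):e\notin D\}$.*

*ii) Suppose that $y$ is $1$-clear. Then its blocks are pairwise disjoint. If $i$ lies in the block of $D$, then $\phi(y+i)=c+D$, $f(y+i)=f(y)$, and $D$ is a wall at $y+i$ with $i$ in its block. If $i\notin Z$ lies in no block, then $\phi(y+i)=c$ and $\mathcal W(y)\subseteq\mathcal W(y+i)$.*

*iii) Suppose that $y$ is $2$-clear. If $D\in\mathcal W(y)$, $e\in D\cap Z$ and $i\in D\setminus Z$, then $\phi(y+e+i)=c$ and $D\in\mathcal W(y+e+i)$.*

*Proof.* Every nonempty $X$ with $c+X\in\mathcal C_n$ has $m(X,Z)\ge1$. Deleting $e$ raises exactly the margins of the sets containing $e$, which gives i).

After adding $i\notin Z$, all margins are at least $-1$, with equality exactly for the walls containing $i$. Since $y+i$ is not a tie, there is at most one such wall, and ii) follows.

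For iii), parts i) and ii) show that $i$ lies in no block at $y+e$. Apply ii) at $y+e$, and note that the margin of $D$ returns to $1$. ∎

We call the move in iii) an *exchange*.

**Example 2.** In a product of odd repetition codes, every wall is one of the sets $D_j$, so distinct walls are disjoint. In the Hamming code of length $7$, the walls at the word $\{1\}$ are the three codewords of weight $3$ containing coordinate $1$. They intersect, although their blocks are disjoint. □

### B. A Local Product Structure Away from Ties

For the rest of Section III, assume $d\ge2\sqrt n$. Then the second behavior in Example 2 forces a nearby tie. The argument is a local form of Tits's inequality for Steiner systems [14].

**Proposition 2.** *The walls at a $3$-clear word are pairwise disjoint.*

*Proof.* Let $c=\phi(y)$ and $Z=Z(y)$. Suppose that distinct $D,D'\in\mathcal W(y)$ share an element $e$. Their blocks are disjoint, so $e\in Z$. Fix $i'\in D'\setminus Z$ and put $y'=y+e+i'$. This is an exchange, so $\phi(y')=c$.

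Let $i\in D\setminus Z$. At $y+i+i'$, both $D$ and $D'$ have margin $-1$ relative to $c$. This word is not a tie, so some other codeword has margin at most $-2$. Deleting $e$ leaves its margin at most $0$. Hence $\phi(y'+i)\ne c$, and $i$ lies in the block of a wall $D_i$ at $y'$. We have $D_i\ne D$, because $D$ has margin $3$ at $y'$.

If $i'\notin D_i$, then Proposition 1 i) gives $D_i\in\mathcal W(y+e)\subseteq\mathcal W(y)$, and two blocks at $y$ contain $i$. So $i'\in D_i$. It follows that $D_i$ and $D$ are both walls at $y+e+i$. Their blocks there are disjoint, so $D_i\cap(D\setminus Z)=\{i\}$.

The walls $D_i$ at $y'$ are therefore distinct. There are more than $d/2$ of them, and their blocks are disjoint and of size more than $d/2$. This gives $n>d^2/4$, a contradiction. ∎

**Proposition 3.** *If $y$ is $4$-clear and $i\notin Z(y)$, then $\mathcal W(y)\subseteq\mathcal W(y+i)$.*

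*Proof.* By Proposition 1 ii), we may assume that $i$ lies in the block of a wall $D$, which is also a wall at $y_1=y+i$. Put $c=\phi(y)$ and $Z=Z(y)$. Let $D'\ne D$ be another wall at $y$. It is disjoint from $D$. Take $j\in D'\setminus Z$ and $e\in D'\cap Z$; the latter set is nonempty because $|D'|\ge3$.

The codewords $c+D$ and $c+D'$ are equidistant from $y_1+j$. So $\phi(y_1+j)\ne c+D=\phi(y_1)$, and $j$ lies in the block of a wall $D_j$ at $y_1$.

On the other hand, $\phi(y+e+j)=c$ and $D$ is a wall at $y+e+j$. Hence $\phi(y_1+e+j)=c+D$. This forces $e\in D_j$, since otherwise $c+D+D_j$ would be closer to that word.

Thus every $D_j$ contains $D'\cap Z$. By Proposition 2, the $D_j$ are all the same wall $D''$ at $y_1$, and $D''\supseteq D'$. We used only that $y$ and $y_1$ are $3$-clear. The same argument with their roles exchanged places $D''$ inside a wall at $y$. That wall must be $D'$, so $D''=D'$. ∎

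The *excess* of a codeword $x$ at $y$ is $|x+y|-f(y)$. Put $L=2^{n/d}$.

**Proposition 4.** *Let $y$ be $(2j+4)$-clear. Let $\mathcal D$ be the family of all walls at words within distance $j$ of $y$, and let $\mathcal V$ be the set of values of $\phi$ on these words.*

*i) The members of $\mathcal D$ are pairwise disjoint, and any two members of $\mathcal V$ differ by a union of members of $\mathcal D$. In particular, $|\mathcal V|\le L$.*

*ii) Every codeword of excess at most $j$ at $y$ lies in $\mathcal V$.*

*iii) For $x\in\mathcal V$ and $D\in\mathcal D$, some word $z$ within distance $2j$ of $y$ has $\phi(z)=x$ and $D\in\mathcal W(z)$.*

*iv) If $x,\,x+D\in\mathcal V$ and $D\in\mathcal W_x$, then $D\in\mathcal D$.*

*Proof.* Let $y_1,y_2$ be within distance $j$ of $y$. The smallest subcube containing both lies within distance $2j$ of $y$, so its words are $4$-clear. In this subcube, choose $z$ nearest to $y_2$ subject to $\mathcal W(z)\supseteq\mathcal W(y_1)$. Proposition 3 gives $z+y_2\subseteq Z(z)$. By Proposition 1 i),

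$$\phi(z)=\phi(y_2),\qquad \mathcal W(z)\supseteq\mathcal W(y_1)\cup\mathcal W(y_2).$$

This proves iii) and, by Proposition 2, the disjointness in i). Along each edge of the ball of radius $j$ about $y$, the value of $\phi$ is unchanged or changes by a member of $\mathcal D$. Since $|\mathcal D|\le n/d$, part i) follows.

For ii), suppose that $x$ has positive excess at the current word. Flip a coordinate at which that word agrees with its nearest codeword but not with $x$. The distance to $x$ drops by one, and $f$ does not decrease. Starting from $y$, the excess therefore reaches zero in at most $j$ steps.

In iv), the set $D$ is a disjoint union of members $D'$ of $\mathcal D$, and each has $x+D'\in\mathcal C_n$ by iii). Take a word decoded to $x$ at which $D$ has margin $1$. Each $D'$ has margin at least $1$ there, so the union has only one member. ∎

### C. An Upper Bound on the Probabilities of Intersecting Walls

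Fix a codeword $x$ and translate the code so that $x=\emptyset$. The output then has law $P(y)=p^{|y|}q^{n-|y|}$. If $N_j(\mathcal S)$ denotes the set of words within distance $j$ of a set $\mathcal S$, then

$$P(N_j(\mathcal S))\le P(\mathcal S)\sum_{i\le j}\binom ni\Big(\frac qp\Big)^i\le\Big(\frac np\Big)^jP(\mathcal S). \tag{6}$$

For a family $\mathcal F$ of subsets of $[n]$, put

$$\mathcal E(\mathcal F)=\{y:\ m(X,y)\le1\text{ for some }X\in\mathcal F\}.$$

This event is *increasing*: it is closed under adding elements to $y$. We use two standard inequalities for increasing events $\mathcal A,\mathcal B$ under a product measure.

- Harris's inequality [15] states that $P(\mathcal A\cap\mathcal B)\ge P(\mathcal A)P(\mathcal B)$.
- The van den Berg–Kesten inequality [16] states that $P(\mathcal A\circ\mathcal B)\le P(\mathcal A)P(\mathcal B)$. Here $\mathcal A\circ\mathcal B$ consists of the sets that contain a member of $\mathcal A$ and a member of $\mathcal B$ disjoint from each other.

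The next proposition is proved in the Appendix.

**Proposition 5.** *Let $k\ge1$ be an integer and $\lambda=\min\{q/p,\,1+k/n\}$. Let $H\subseteq[n]$, and let $\mathcal S\subseteq\mathcal E(\mathcal F)$ satisfy $m(H,y)\le-5k$ for all $y\in\mathcal S$. Let $\mathcal S'$ consist of the members of $\mathcal E(\mathcal F)$ obtainable from a member of $\mathcal S$ by adding at most $k$ elements and deleting at most $k$ elements of $H$. Then*

$$P(\mathcal S)\le3\lambda^{-k}P(\mathcal S').$$

Set $\kappa=\min\{\ln(q/p),\ln2\}$ and $k=\lceil n\ln24/(\kappa\sqrt d)\rceil$. Then $k/n\ge1/\sqrt d$ and $\ln\lambda\ge\kappa/\sqrt d$, so

$$\lambda^k\ge24^{n/d}\ge12L. \tag{7}$$

We write $\alpha\lesssim\beta$ if $\alpha\le(n/p)^{Ck}\beta$ for an absolute constant $C$. Such a factor is at most $n^{Kn/\sqrt d}$ for some $K=K(p)$.

Put $\rho=20k+4$. For $D\in\mathcal W_x$, define $\Pi_D=\{y:m(D,y)=1\}$ and

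$$G_D=\{y:\ y\text{ is }\rho\text{-clear},\ D\in\mathcal W(y),\ \phi(y)\cap D=\emptyset\},\qquad g_D=P(G_D). \tag{8}$$

On $G_D$ we have $Z(y)\cap D=y\cap D$, so $G_D\subseteq\Pi_D$. By Proposition 2, a word lies in at most $n$ of the sets $G_D$. Let $\mathcal F_D$ be the family of members of $\mathcal W_x\setminus\{D\}$ that meet $D$.

**Proposition 6.** *We have*

$$\theta^2:=\sum_{D\in\mathcal W_x}\ \sum_{D'\in\mathcal F_D}g_D\,g_{D'}\ \lesssim\ \tau(x).$$

*Proof.* Fix $D$. We first show that

$$\sum_{D'\in\mathcal F_D}g_{D'}\lesssim P(G_D^{\rm c}\mid\Pi_D). \tag{9}$$

Let $\mathcal J=\mathcal E(\mathcal F_D)\cap\mathcal E(\{D\})$. Harris's inequality gives

$$P(\mathcal J)\ge P(\mathcal E(\mathcal F_D))\,P(\Pi_D)\ge\frac{P(\Pi_D)}n\sum_{D'\in\mathcal F_D}g_{D'}. \tag{10}$$

We give labels to some words $y\in\mathcal J$. If $m(D,y)\le-5k$, label $y$ by $H=D$. Otherwise, delete at most $5k/2$ elements of $D$ from $y$ to obtain a word $y^\circ\in\Pi_D$. If $y^\circ\in G_D$, label $y$ by $H=\phi(y^\circ)$. The unlabelled words lie in $N_{3k}(\Pi_D\setminus G_D)$.

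Labels of the second kind also satisfy $m(H,y)\le-5k$. Suppose not. Since $H\cap D=\emptyset$, the excess of $x$ at $y^\circ$ is

$$-m(H,y^\circ)=-m(H,y)\le5k-1.$$

Some $D'\in\mathcal F_D$ has $m(D',y)\le1$, hence $m(D',y^\circ)\le5k+1$. So the codeword $D'$ has excess at most $10k$ at $y^\circ$. Proposition 4 at $y^\circ$, with $j=10k$, places both $D$ and $D'$ in a pairwise disjoint family. This contradicts $D'\in\mathcal F_D$.

Let $\mathcal S_H$ be the set of words with label $H$, and form $\mathcal S'_H$ as in Proposition 5 with $\mathcal F=\mathcal F_D$. Then $\mathcal S'_H\subseteq\mathcal J$. Indeed, either $H\cap D=\emptyset$ and the margin of $D$ does not increase, or $H=D$ and that margin stays at most $-3k$.

If a word lies in $\mathcal S'_H$ with $H\ne D$, then it is within distance $5k$ of a $\rho$-clear word decoded to $H$. By Proposition 4 i) with $j=10k$, this happens for at most $L$ labels. Proposition 5 and (7) now give

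$$\sum_HP(\mathcal S_H)\le3\lambda^{-k}(L+1)P(\mathcal J)\le\tfrac12P(\mathcal J).$$

Hence $P(\mathcal J)\lesssim P(\Pi_D\setminus G_D)$ by (6). With (10), this proves (9).

Next we use a path argument of the kind found in [17]. A *move* on $\Pi_D$ either flips one coordinate outside $D$ or swaps an element of $y\cap D$ with an element of $D\setminus y$. Let $\partial G_D$ be the set of words in $G_D$ from which some move leaves $G_D$.

Draw $U,U'$ independently from $P(\cdot\mid\Pi_D)$. Match $(U\setminus U')\cap D$ with $(U'\setminus U)\cap D$ uniformly at random. The matched pairs and the singletons of $(U+U')\setminus D$ partition $U+U'$. Let $T_j$ be the union of the parts whose least element is at most $j$.

The map $(U,U')\mapsto(U+T_j,U'+T_j)$, with the matching kept fixed, is a probability-preserving involution. So each $U+T_j$ has the law of $U$. As $j$ runs from $0$ to $n$, these words pass from $U$ to $U'$ by at most one move at a time. If $U\in G_D$ and $U'\notin G_D$, one of the first $n$ lies in $\partial G_D$. Therefore

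$$g_D\,P(G_D^{\rm c}\mid\Pi_D)\le n\,P(\partial G_D). \tag{11}$$

Finally, no $(\rho+2)$-clear word $y$ lies in $\partial G_D$. Any move from such a word $y\in G_D$ leads to a $\rho$-clear word. A swap preserves $\phi$ and the wall $D$, by Proposition 1 iii). A flip outside $D$ preserves the wall $D$, by Propositions 1 i) and 3. It changes $\phi$ by at most another wall at $y$, which is disjoint from $D$.

Combining (9) and (11) and summing over $D$, we obtain $\theta^2\lesssim P(y\text{ is not }(\rho+2)\text{-clear})$. By (6), this is $\lesssim\tau(x)$. ∎

### D. Construction of the Subcodes

Call $D\in\mathcal W_x$ *heavy* if $g_D>\theta$ and *light* otherwise. By the definition of $\theta$, heavy walls are pairwise disjoint. Choose a set $I_x$ consisting of one coordinate from each heavy wall. Then $|I_x|\le n/d$.

Let $\mathcal L$ be the family of light walls, and let $\pi_i$ be the sum of $g_D$ over the light walls containing $i$. Expanding the square gives $\pi_i^2\le\theta^2+\theta\pi_i$, so $\pi_i\le2\theta$. Thus

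$$\sum_{D\in\mathcal L}g_D\le2n\theta\lesssim\sqrt{\tau(x)}. \tag{12}$$

Let $\mathcal R$ be the set of $(\rho+10k)$-clear words at which $x$ has excess less than $5k$.

**Proposition 7.** *Let $\mathcal F$ be a family of nonzero codewords.*

*i) $P(\mathcal E(\mathcal F))\lesssim\tau(x)+P(\mathcal E(\mathcal F)\cap\mathcal R)$.*

*ii) If $y\in\mathcal R$, $X\in\mathcal F$ and $m(X,y)\le1$, then $X$ is a disjoint union of walls $D\in\mathcal W_x$, each satisfying $y\in N_{10k}(G_D)$. If $X\in\mathcal W_x$, this union has only one member.*

*Proof.* Label each $(\rho+10k)$-clear word $y\in\mathcal E(\mathcal F)\setminus\mathcal R$ by $H=\phi(y)$. Then $m(H,y)\le-5k$. As in the preceding proof, a word lies in at most $L$ of the sets $\mathcal S'_H$. By Proposition 5 and (7), the labelled words carry at most half of $P(\mathcal E(\mathcal F))$. By (6), the words that are not $(\rho+10k)$-clear have probability $\lesssim\tau(x)$. This gives i).

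In ii), both $x$ and $X$ have excess at most $5k$ at $y$. Apply Proposition 4 with $j=5k$. The word $z$ supplied by its part iii) is $\rho$-clear and has $\phi(z)=\emptyset$, so it lies in $G_D$. ∎

Taking $\mathcal F=\mathcal L$ and using (6) and (12), we obtain

$$P(\mathcal E(\mathcal L))\lesssim\tau(x)+\sum_{D\in\mathcal L}g_D\lesssim\sqrt{\tau(x)}. \tag{13}$$

Now let $\mathcal F$ be the family of nonzero codewords of even weight that are disjoint from $I_x$. Take $y\in\mathcal R$ and $X\in\mathcal F$ with $m(X,y)\le1$. The walls composing $X$ in Proposition 7 ii) are light, because they avoid $I_x$. There are at least two of them, because each has odd size.

Each of these walls has margin at most $20k+1$ at $y$. Adding at most $10k$ elements from each of two of them gives a member of $\mathcal E(\mathcal L)\circ\mathcal E(\mathcal L)$. Proposition 7 i), (6), the van den Berg–Kesten inequality and (13) yield

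$$P(\mathcal E(\mathcal F))\lesssim\tau(x)+P(\mathcal E(\mathcal L))^2\lesssim\tau(x). \tag{14}$$

Undo the translation, and carry out this construction for every codeword. Partition $\mathcal C_n$ according to the triple

$$\big(|x|\bmod2,\ \ I_x,\ \ x\cap I_x\big).$$

It takes at most $2\sum_{j\le n/d}\binom nj2^j\le2(2n+1)^{n/d}$ values. If $x'\ne x$ lies in the same class as $x$, then $x+x'$ has even weight and avoids $I_x$. Hence (14) implies (4), and Theorem 1 is proved. ∎

### E. Characterization of the Reliability Function

*Proof of Corollary 1.* i) At least half of the codewords have $\tau(x)\le2\tau_n$. Among them, keep those in the most frequent class of Theorem 1. This gives codes of rate at least $R$ with error probability at most $e^{o(n)}\tau_n$. So the right side of (2) is at most $E(R)$.

Conversely, fix $0<E<E(R)$. Take a sequence of rate at least $R$ with $a_n\le e^{-nE}$ for infinitely many $n$. For these $n$, keep the codewords with $\epsilon(x)\le4a_n$, which form at least half of the code. The resulting code has tie probability at most $4e^{-nE}$. Its minimum distance is linear in $n$, since $\epsilon(x)\ge p^{|x+x'|}$ for every codeword $x'\ne x$. For the other $n$, use Gilbert–Varshamov codes of rate $R$. Thus the right side of (2) is at least $E$.

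ii) Let $\mathcal S$ be a set of words and put $\mathcal S_i=\mathcal S\cup(\mathcal S+i)$. The Loomis–Whitney inequality for product measures [18] states that $P(\mathcal S)^{n-1}\le\prod_{i=1}^nP(\mathcal S_i)$. Hence $P(\mathcal S)\le P(N_1(\mathcal S))^{1+1/n}$, and iteration gives

$$P(\mathcal S)\le P(N_j(\mathcal S))^{1+j/n}.$$

Fix $0<\eta<1/2$ and put $j=\lceil\eta n\rceil$. Apply the last inequality to the words at distance more than $j$ from $\phi^{-1}(x)$. This gives

$$\tau(x)\le\epsilon(x)^{1+\eta}+\tau'(x),$$

where $\tau'(x)$ is the probability, given $x$, of receiving a tie within distance $j$ of $\phi^{-1}(x)$.

A word is within distance $j$ of at most $\sum_{i\le j}\binom ni\le e^{nh(\eta)+o(n)}$ of the disjoint regions $\phi^{-1}(x)$, where $h$ is the binary entropy function. Its likelihood is largest under its nearest codewords. Hence the average of $\tau'(x)$ is at most $e^{nh(\eta)+o(n)}\delta_n$.

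For at least half of the codewords, both $\epsilon(x)$ and $\tau'(x)$ are at most four times their averages. As in i), we obtain codes of rate at least $R$ with error probability at most

$$e^{o(n)}\big(a_n^{1+\eta}+e^{nh(\eta)}\delta_n\big).$$

By the definition of $E(R)$, this quantity is at least $e^{-nE(R)-o(n)}$. Its first term is exponentially smaller than that. Therefore $\limsup-\frac1n\ln\delta_n\le E(R)+h(\eta)$. Let $\eta\to0$ and use (3). ∎

## IV. The Proof of Theorem 2

A product of odd repetition codes is decoded by majority votes and has no ties. For the converse, it suffices to treat the second statement of the theorem, since a perfect $3$-error-correcting code of length $23$ has minimum distance $7$.

So let $\mathcal C_n$ have no ties, minimum distance at least $4$, and no subcube of the excluded kind. Proposition 1 applies at every word, and every wall has $t_D\ge2$. We argue by induction on $n$, regarding a code with one word as an empty product. Two published results are used.

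- A binary perfect $r$-error-correcting code with $r\ge2$ and at least two words either has two words and length $2r+1$, or has $r=3$ and length $23$ [10], [11, Ch. 6].
- A real function on the $(t-1)$-subsets of a $(2t+1)$-set is determined by its sums over the $(t-1)$-subsets of each $t$-subset [19].

### A. Restriction to Subcubes

Let $S(y)$ be the union of $Z(y)$ and the blocks at $y$. By Proposition 1, $i\notin S(y)$ exactly when $f(y+i)=f(y)+1$. Let $Q(y)$ be the subcube $\{y+T:T\subseteq S(y)\}$.

**Proposition 8.** *Every $w\in Q(y)$ satisfies $\phi(w)\in Q(y)$ and $f(w)\le f(y)$.*

*Proof.* Call the flip of a coordinate in a block a *level step*. Level steps are reversible and preserve $f$.

They also preserve $S$. Indeed, let $i$ lie in a block at $z$, and let $j\notin S(z)$. Then $i$ lies in a block at $z+j$, so

$$f(z+i+j)=f(z+j)=f(z+i)+1.$$

Thus $j\notin S(z+i)$, and reversibility gives $S(z+i)=S(z)$.

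All words reachable from $y$ by level steps therefore lie in $Q(y)$. Choose such a word $z$ nearest to $w$. The set $z+w\subseteq S(z)$ meets no block at $z$, so it lies in $Z(z)$. Hence $\phi(w)=\phi(z)\in Q(y)$ and $f(w)\le f(z)=f(y)$. ∎

Let $r=\max f$ be the covering radius, and call $y$ *deep* if $f(y)=r$. By Proposition 8, $y$ is deep exactly when $S(y)=[n]$. This has three consequences.

First, any word can be *raised* to a deep word by repeatedly flipping a coordinate outside $S$. Raising preserves the nearest codeword and every existing wall.

Second, the blocks at a deep word $y$ partition the complement of $Z(y)$. Thus

$$\sum_{D\in\mathcal W(y)}(t_D+1)=n-r. \tag{15}$$

Third, let $y$ be a word that is not deep. Then $\mathcal C_n\cap Q(y)$ is a shorter code without ties, and it inherits our other hypotheses. By induction, it is a product of odd repetition codes. The word $y$ is deep for this shorter code and has the same walls in both codes. Hence:

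$(\ast)$ *If $y$ is not deep, its walls are exactly the supports of the factors of $\mathcal C_n\cap Q(y)$. In particular, they are pairwise disjoint.*

### B. A Deep Word with Disjoint Walls

**Proposition 9.** *If the walls $D_1,\dots,D_\mu$ at some deep word are pairwise disjoint, then $\mathcal C_n$ is a product of odd repetition codes.*

*Proof.* Write $t_j=t_{D_j}$ and $\mathcal B=\{U:|U\cap D_j|\le t_j\text{ for all }j\}$. Call a codeword $c$ *regular* if $c+D_j\in\mathcal C_n$ for all $j$. By hypothesis, a regular codeword exists.

For regular $c$, we have $\phi^{-1}(c)\subseteq c+\mathcal B$. Raise $c$ to a deep word $c+U$. By (15), $U$ is a maximal member of $\mathcal B$, and every $D_j$ is a wall at $c+U$. Exchanges and deletions then give $\phi^{-1}(c)=c+\mathcal B$.

Take two of the walls, say $D_1$ and $D_2$. For $j=1,2$, choose $A_j\subset D_j$ of size $t_j$ and $i_j\in D_j\setminus A_j$. The word $z=c+A_1+A_2$ has $S(z)=D_1\cup D_2$. By Proposition 8,

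$$\phi(z+i_1+i_2)=c+X\quad\text{with }X\subseteq D_1\cup D_2.$$

The codewords $c+D_1$ and $c+D_2$ are equidistant from $z+i_1+i_2$, and both are closer to it than $c$. So $X\notin\{\emptyset,D_1\}$. Since $\phi(z+i_1)=c+D_1$, the set $X+D_1$ is a wall. Therefore $|X|$ is even.

If $X\ne D_1\cup D_2$, we can take half of each $X\cap D_j$ to form a set $U\in\mathcal B$ of size $|X|/2$. When both parts have odd size, round up in a part that is a proper subset of its $D_j$, and round down in the other. Then $m(X,U)=0$, contrary to $\phi(c+U)=c$. Hence $c+D_1+D_2\in\mathcal C_n$.

It follows that every $c+D_j$ is regular, and so is every $c+\bigcup_{j\in J}D_j$. The decoding regions of these codewords cover $\{0,1\}^n$, so there are no other codewords. ∎

We may now assume that **every deep word has two intersecting walls**, and derive a contradiction. In particular, $r\ge2$ and $M\ge3$.

### C. A Congruence for Intersecting Walls

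**Proposition 10.** *A word that is not deep has at most one wall.*

*Proof.* Suppose that such a word has walls $F\ne F'$. They are disjoint by $(\ast)$, and $t=t_F$, $t'=t_{F'}$ satisfy $t+t'<r$. Raise the word to a deep word $c+U$ decoded to $c$. Put $A=F\cap U$ and $A'=F'\cap U$.

Any two intersecting walls at $c+U$ cover $U$. Otherwise, deleting an uncovered element would contradict $(\ast)$.

We claim that some wall $D$ at $c+U$ contains $U$. An intersecting pair exists and covers $A$, so some wall $D\ne F$ meets $F$. Then $D\ne F'$ and $D\cup F\supseteq U$, so $D\supseteq A'$. Thus $D$ also meets $F'$, which gives $D\cup F'\supseteq U$. Hence $D\supseteq U$ and $|D|=2r+1$.

By exchanges and deletions, $\phi(c+V)=c$ for every $V\subseteq D$ with $|V|\le r$. Let $\mathcal A$ be the family of sets $W\cap V$, where $V$ is such a set, $W\in\mathcal W(c+V)$ and $t_W<r$. Its members have sizes between $2$ and $r-1$, and they include $A$ and $A'$.

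Suppose that $B\in\mathcal A$ arises from $W$. Whenever $B\subseteq V\subseteq D$ and $|V|\le r$, the margin $m(W,V)$ is both positive and at most $1$. So $W$ is a wall at $c+V$ and $W\cap V=B$. By $(\ast)$, the set $B$ determines $W$, and

$$|B\cup B'|\ge r\quad\text{for distinct intersecting }B,B'\in\mathcal A. \tag{16}$$

Walls with $t_W=r$ contribute $r+1$ to (15). Hence every $r$-subset $V$ of $D$ satisfies

$$\sum_{B\in\mathcal A,\ B\subseteq V}(|B|+1)\equiv n-r\pmod{r+1}. \tag{17}$$

Choose any $T\subseteq D\setminus(A\cup A')$ of size $r+1-t-t'$, and put $N=A\cup A'\cup T$. Then $|N|=r+1$ and $2\le|T|\le r-3$. Apply (17) to each $V=N\setminus\{u\}$. It follows that

$$\omega(u)=\sum_{B\in\mathcal A,\ u\in B\subseteq N}(|B|+1)$$

is constant modulo $r+1$ as $u$ ranges over $N$.

Consider a member $B\subseteq N$ of $\mathcal A\setminus\{A,A'\}$ that meets $A\cup A'$, say in $A$. By (16), it misses at most one point of $N\setminus A$. So it meets $A'$, and it misses at most one point of $N\setminus A'$. Since $|B|\le r-1$, it must equal $N\setminus\{u,u'\}$ with $u\in A$ and $u'\in A'$.

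Let $\nu$ be the number of members of this form. Fix $u\in A$, and let $\nu_u\le t'$ be the number of them that miss $u$. Each has $|B|+1\equiv-1$, so

$$\omega(u)\equiv t+1+\nu_u-\nu\pmod{r+1}.$$

A point $z\in T$ lying in no member of $\mathcal A$ inside $T$ would have $\omega(z)\equiv-\nu$. This is impossible, because $0<t+1+\nu_u\le r$. Thus every admissible $T$ is covered by the members of $\mathcal A$ that it contains.

Take such a member $B\subseteq T$ and distinct points $z_1,z_2\in B$. Replace $z_1$ in $T$ by a point of $D\setminus N$. The new set contains a member $B'$ with $z_2\in B'$ and $B'\ne B$. But $|B\cup B'|\le|T|+1<r$, contrary to (16). ∎

### D. Reduction to Perfect Codes

For a deep word $y$, let $s$ be the number of $e\in Z(y)$ such that $y+e$ has a wall. Propositions 1 i) and 10, together with (15), give

$$s=\sum_{D\in\mathcal W(y)}(r-t_D)\equiv r-n\pmod{r+1}. \tag{18}$$

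Since $0\le s\le r$, the number $s$ is the same for all deep words.

**Proposition 11.** *Either $s=0$ or $s=r$.*

*Proof.* Let $F$ be a wall at a deep word $c+U$ decoded to $c$. Put $t=t_F$ and $V=U\setminus F$. By exchanges, $c+V+T$ is a deep word decoded to $c$, with wall $F$, for every $t$-subset $T$ of $F$.

For a $(t-1)$-subset $T'$ of $F$, set $\psi(T')=1$ if $c+V+T'$ has a wall, and $\psi(T')=0$ otherwise. Deleting any of the $r-t$ elements of $V$ preserves the wall $F$. Hence

$$\sum_{T'\subset T}\psi(T')=s-r+t\quad\text{for every }T.$$

A constant function satisfies these equations, so $\psi$ is constant by [19]. Therefore $s=r$ or $s=r-t$.

If $s\ne r$, every term of the sum in (18) equals $s$. There are at least two terms, so $s=0$. ∎

*Case $s=0$.* Every wall at a deep word has $t_D=r$, and by raising so does every wall. Words that are not deep therefore have no walls, and every decoding region is a ball of radius $r$. The code is perfect, with $r\ge2$ and $M\ge3$. Thus $n=23$ and $r=3$, which we excluded.

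*Case $s=r$.* By (18), $r+1$ divides $n$.

We first show that distinct codewords of equal parity are at distance at least $2r+2$. Suppose that $c,c+X\in\mathcal C_n$ with $|X|$ even and $0<|X|\le2r$. Choose a maximal $U\subseteq X$ with $\phi(c+U)=c$. Then $|U|<|X|/2\le r$ and $X\subseteq S(c+U)$. By $(\ast)$, $X$ is a union of walls at $c+U$. There are at least two of them because $|X|$ is even, contrary to Proposition 10.

We now count neighbors modulo $r+1$, as in van Wee's bound for covering codes [20]. Let $\Omega$ be the set of words whose distance from some codeword is one of $r,r-2,r-4,\dots$. That codeword is unique, by the preceding paragraph.

Consider any word $w$. If some codeword is at one of the distances $r-1,r-3,\dots$ from $w$, then all $n$ neighbors of $w$ lie in $\Omega$. Otherwise, the neighbors in $\Omega$ split into groups of size $r+1$, one for each codeword at distance $r+1$. In both cases, the number of neighbors of $w$ outside $\Omega$ is divisible by $r+1$.

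Suppose that some word $y$ lies outside $\Omega$, and choose it with $f(y)$ maximal. It is not deep, so it has a neighbor $w$ with $f(w)=f(y)+1$. By maximality, every neighbor of $w$ outside $\Omega$ has the form $w+e$ with $e\in Z(w)$. The number of such neighbors is between $1$ and $r$, a contradiction. So $\Omega=\{0,1\}^n$.

Thus each parity class of the code has minimum distance at least $2r+2$ and covers all words of one parity within radius $r$. Deleting one coordinate turns each class into a perfect $r$-error-correcting code of length $n-1$.

Take two intersecting walls $F,F'$ at a deep word decoded to $c$. The codewords $c+F$ and $c+F'$ lie in the same class, so

$$2r+2\le|F+F'|<n.$$

The perfect code obtained from this class has at least two words and length greater than $2r+1$. Hence $r=3$. But then $c\in\Omega$ means that some codeword is at distance $1$ or $3$ from $c$, contrary to $d\ge4$.

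Both cases are impossible, and Theorem 2 is proved. ∎

## V. Conclusion

For codes with $d\ge2\sqrt n$, rare ties force the existence of a subcode of the same asymptotic rate with equally rare errors, up to a subexponential factor. The reliability function of the BSC is therefore the best tie exponent of these codes. For those that attain it, the gap $a_n-b_n$ has the same exponent as $a_n$. When $d\ge8$, the gap vanishes only for products of odd repetition codes.

We do not know whether (2) remains true under the weaker assumption $d\to\infty$. Theorem 2 also leaves open the codes with $d\ge4$ that contain a Golay code in a subcube, and the codes with $d\le3$.

At $d=3$, products of perfect codes are not the only examples. For even $\ell\ge4$, Etzion and Greenberg [21] constructed a perfect code of radius $2$ with $2^\ell$ binary coordinates and one coordinate over $2^{\ell-1}$ symbols. Replace the latter symbols by the cosets of a Hamming code of length $2^{\ell-1}-1$. Every word has a unique nearest member in each coset, at distance $0$ or $1$, so the resulting binary code has no ties. It has $d=3$, covering radius $2$ and odd length greater than $5$. No product of perfect codes has these parameters.

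## Appendix: The Proof of Proposition 5

As in [1], we compare sets of outputs by flipping bits and counting preimages. Order $\mathcal F$, and let $X(y)$ be its first member that minimizes $m(X,y)$. This member does not change when we add to $y$ elements of $X(y)$, or delete from $y$ elements outside $X(y)$.

We use two operations on a set $\mathcal A$ of words. In each, a word $y$ is modified inside a set $T$ that can be recovered from the modified word. Put $u=|T\setminus y|$ and $v=|T\cap y|$. These numbers can then be recovered as well.

*Deletion.* Suppose that $m(T,y)=u-v\le-k$ on $\mathcal A$. Spread the mass $P(y)$ equally over the $\binom vk$ words obtained by deleting $k$ elements of $T$. Each image has at most $\binom{u+k}k\le\binom vk$ preimages. So the set of images has probability at least $(q/p)^kP(\mathcal A)$.

*Addition.* Suppose that $u-v\ge2k$ on $\mathcal A$. Spread $P(y)$ equally over the $\binom uk$ words obtained by adding $k$ elements of $T$. The number of preimages of each image is at most

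$$\binom{v+k}k\le\binom{u-k}k\le\Big(1+\frac kn\Big)^{-k}\binom uk.$$

So the set of images has probability at least $(1+k/n)^k(p/q)^kP(\mathcal A)$.

Write $X=X(y)$, and split $\mathcal S$ into three parts.

1. If $m(H\setminus X,y)\le-k$, apply deletion with $T=H\setminus X$. Neither $X(y)$ nor its margin changes.
2. Otherwise, if $m(X,y)\le-2k$, apply deletion with $T=H$. The margin of $X$ stays at most $0$.
3. In the remaining case, $m(H\cap X,y)<-4k$ and $m(X,y)>-2k$, so $m(X\setminus H,y)>2k$. Apply addition with $T=X\setminus H$. This preserves $X(y)$ and the margin of $H$, and lowers the margin of $X$ by $2k$. Then apply deletion with $T=H$ to the set of images. The margin of $X$ ends at most $1$.

In each case the final words lie in $\mathcal S'$, and their total probability is at least $\lambda^k$ times that of the corresponding part of $\mathcal S$. Adding the three bounds gives $P(\mathcal S)\le3\lambda^{-k}P(\mathcal S')$. ∎
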